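# Transferring Latent Continuity in Bandits: Exact Regret and Minimal Episode Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz continuity reduces the regret of a stochastic bandit when a valid Lipschitz constant $L$ is available. Park, Shin, Jun and Ok showed that $L$ can be transferred with accuracy $\varepsilon$ from $M$ earlier episodes, an $\alpha$-fraction of which nearly attain it. Their theorem requires $\tau\gtrsim(\log K+1/\alpha)/(\Delta\varepsilon)^2$ pulls of each of the $K$ arms per episode, where $\Delta$ is the least distance between arms. We determine the exact asymptotic regret of this problem for every $\tau\ge1$ and every $M$ proportional to the logarithm of the horizon. Three consequences follow. (i) Their regret guarantee is attainable with $\tau=\Theta(\sqrt{L/\varepsilon}\,\log(K/\alpha))$, independently of $\Delta$, and below this threshold no number of episodes suffices. (ii) Above the threshold, we find the number of episodes needed, up to a constant factor for long episodes and, on regular grids, up to a constant in the exponent for short ones. (iii) For a fixed multiplicative slack in the regret, the total sample size need not grow as $\varepsilon\to0$, although estimating $L$ requires it to grow as $\varepsilon^{-2}$.

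## I. Introduction

In a bandit with $K$ unrelated arms and horizon $T$, every suboptimal arm must be pulled on the order of $\log T$ times [2]. If the mean rewards are $L$-Lipschitz in an embedding of the arms, one pull also informs the learner about neighboring arms, and the regret can be much smaller [3]. This gain depends on knowing $L$, since an underestimate can cause linear regret.

Park et al. [1] proposed to learn $L$ from $M$ past episodes. They estimate the Lipschitz constant of each episode, take a quantile, add a margin, and give the result to an optimal Lipschitz bandit algorithm. Their main theorem bounds the regret by that of an oracle using a slightly inflated constant. It applies only when each episode is long enough to estimate its own constant. Their accompanying lower bound concerns estimators of $L$, so it leaves the optimal regret open.

We keep their two assumptions and determine that regret. Our algorithm measures the evidence that the pooled episodes give against each candidate constant, and explores the new task just enough to supply what is missing. Its regret is the value of a linear program (Theorem 2), and no uniformly good algorithm does better (Theorem 4). We then bound this program explicitly (Theorems 3 and 5). The resulting conditions for the regret guarantee of [1] are as follows, up to constants, with $\ell=\log(K/\alpha)$.

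| | Pulls per arm and episode, $\tau$ | Amount of past data |
|---|---|---|
| [1, Thm. 3] | $\frac{\log K+1/\alpha}{\Delta^2\varepsilon^2}$ | $\tau M\gtrsim\frac{\log T}{\alpha\Delta^2\varepsilon^2}\big(1+\frac1{\alpha\log K}\big)$ |
| Theorem 3(a) | $\ell\sqrt{L/\varepsilon}$ (optimal) | $M\ge N\log T$, with $N$ explicitly bounded |
| Theorem 3(b) | $\frac{\ell}{\Delta^2\varepsilon^2}$ | $\tau M\gtrsim\frac{\log T}{\alpha\Delta^2\varepsilon^2}$ |
| Theorem 3(c) | $\frac{\ell}{\Delta^2\varepsilon^2}$ | $\tau M\gtrsim\frac{c(\mu,L)\log T}{\lambda\alpha\Delta^2}$ |

Here $\varepsilon\le L$ and $\mu$ is the new task. The factor $1+\lambda$ is the slack in the regret bound of [1], which the two middle rows do not need.

**Related work.** Exact regret constants for known structures go back to Graves and Lai [4], and the Lipschitz case is solved in [3]. An unknown Lipschitz constant is treated in the minimax sense in [5], and transfer among finitely many models in [6]. Cheung and Lyu [7] and Prevost et al. [8], [9] transfer samples from source tasks whose means are within a known distance of the target's. In [8], [9], past evidence lowers the right-hand side of the Lai–Robbins constraints. Our program has the same form, but our tasks share only a latent constant, and their means are a growing collection of nuisance parameters. For the present model we know of no guarantee stronger than that of [1].

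Several of our tools are borrowed. The scheme of exploring, testing and falling back on UCB follows [10], [11]. Our evidence is a composite version of Hoeffding's test [12], combined with new data by multiplying e-values [13]. Unbiased moment estimates and moment matching are standard in learning populations of Bernoulli parameters [14], [15], and our use of Chebyshev polynomials is inspired by [16]. Detecting latent mass beyond a threshold and estimating a support from noisy data are studied in [17] and [18], respectively.

## II. Preliminary

### A. Lipschitz bandit model

There are $K\ge2$ arms, embedded at distinct known points of $[0,1]^D$ with distances $d(i,j)$. Put $\Delta=\min_{i\ne j}d(i,j)$ and
$$\operatorname{lip}(\theta)=\max_{i\ne j}\frac{|\theta(i)-\theta(j)|}{d(i,j)},\qquad \Phi(u)=\{\theta\in[0,1]^K:\operatorname{lip}(\theta)\le u\}.$$
Since $\Phi(1/\Delta)=[0,1]^K$, it suffices to consider candidate constants $u\in\mathcal U=[0,1/\Delta]$ and a true constant $L\in(0,1/\Delta]$.

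Rewards are Bernoulli. The task to be solved has means $\mu\in\Phi(L)\cap(0,1)^K$. Write $\mu_*=\max_i\mu(i)$, $g(i)=\mu_*-\mu(i)$ and $\mathcal S=\{i:g(i)>0\}$. If $n_T(i)$ counts the pulls of arm $i$, the regret is $R_T(\mu)=\sum_i g(i)\,\mathbb E[n_T(i)]$.

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli case. For any event $E$, data processing gives
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{1}$$

### B. Optimal regret with known $L$

For $\eta\in[0,\infty)^{\mathcal S}$ and $j\in\mathcal S$, let
$$F_j(\eta,u)=\sum_{i\in\mathcal S}\eta(i)\,\mathrm{kl}\big(\mu(i)\,\|\max\{\mu(i),\mu_*-u\,d(i,j)\}\big),$$
$$C(\mu,u)=\min\Big\{\sum_{i\in\mathcal S}g(i)\eta(i):\ F_j(\eta,u)\ge1\ \ \forall j\in\mathcal S\Big\}.$$
When $L$ is known, $C(\mu,L)\log T$ is the optimal asymptotic regret [3]. Each $F_j$ is nonincreasing in $u$, so $C(\mu,u)$ is nondecreasing. The allocation $\eta^\infty(i)=1/\mathrm{kl}(\mu(i)\|\mu_*)$ is feasible for every $u$, and its cost is the unstructured constant $C(\mu,\infty)$.

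## III. Main Results

### A. Transfer learning model

Now $L$ is latent. The learner has observed $M$ episodes with fixed unknown means $\mu_1,\dots,\mu_M$. Fix $\alpha\in(0,1)$ and $\varepsilon_\alpha>0$, and let
$$\Phi^\circ(u)=\{\theta\in\Phi(u):\operatorname{lip}(\theta)\ge u-\varepsilon_\alpha\}.$$
The two assumptions below are those of [1].

**Assumption 1 (Learnability).** The past is *$L$-admissible*: all $\mu_m$ lie in $\Phi(L)$, and at least $\alpha M$ of them lie in $\Phi^\circ(L)$.

**Assumption 2 (Minimal exploration).** Each past episode contains at least $\tau\ge1$ pulls of every arm.

The learner knows $\alpha,\varepsilon_\alpha,\tau$ and $T$. As $T\to\infty$, the number $M$ and the past may vary, while the other parameters stay fixed. An algorithm is *uniformly good* if, for every $u\in(0,1/\Delta]$ and $\nu\in\Phi(u)\cap(0,1)^K$, the supremum of $R_T(\nu)$ over $u$-admissible pasts is $o(T^a)$ for all $a>0$.

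For an accuracy $\varepsilon>0$, write
$$L_\varepsilon=L+\varepsilon_\alpha+\varepsilon,\qquad s=\tau\Delta^2\varepsilon^2.$$
The result we improve is the following, where $\varepsilon$ equals $2(\varepsilon_\beta-\varepsilon_\alpha)$ in the notation of [1].

**Theorem 1 (Park et al. [1, Thm. 3]).** *Let $\beta\in(0,\alpha)$, $\beta'=\min\{\beta,\alpha-\beta\}$, $Z=1/(\beta'\log 2K)$ and $\lambda>0$. If $s\ge16(\log2K+1/\beta')$ and $M\ge2Z\log(2ZT)$, the plug-in algorithm of [1] satisfies $\limsup R_T(\mu)/\log T\le(1+\lambda)C(\mu,L_\varepsilon)$.*

### B. Extracting evidence on the Lipschitz constant

The *record* $Y_m\in\mathcal Y=\{0,\dots,\tau\}^K$ lists the numbers of successes among the first $\tau$ pulls of each arm in episode $m$. Whatever policy collected the data, the records are independent and $Y_m\sim W_{\mu_m}$, where $W_\theta=\bigotimes_i\mathrm{Bin}(\tau,\theta(i))$. Let $\hat Q$ be their empirical distribution.

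We say that the pasts have *profile* $Q$ if $\frac1M\sum_mW_{\mu_m}\to Q$. If also $M\to\infty$, then $\hat Q\to Q$ in probability, by Chebyshev's inequality.

Let $\mathcal W(u)$ and $\mathcal W^\circ(u)$ be the convex hulls of the laws $W_\theta$ over $\Phi(u)$ and $\Phi^\circ(u)$, respectively. Define
$$J(Q,u)=\min\big\{\alpha\,\mathrm{KL}(Q_1\|P_1)+(1-\alpha)\,\mathrm{KL}(Q_0\|P_0)\big\},\tag{2}$$
where $P_1\in\mathcal W^\circ(u)$, $P_0\in\mathcal W(u)$, and $Q_1,Q_0$ are distributions with $\alpha Q_1+(1-\alpha)Q_0=Q$. This is the cost per episode of explaining $Q$ by a $u$-admissible past. The *evidence against $u$* is
$$G(u)=\big[MJ(\hat Q,u)-2|\mathcal Y|\log(M+1)\big]_+.$$

**Algorithm $\pi^\star$.** Let $\gamma=(\log T)^{-1/8}$.

1. *Estimation.* Pull each arm $\lceil\sqrt{\log T}\rceil$ times. Let $\hat\mu$ be the empirical means and $\hat\imath$ an empirically best arm. Set
$$v=\hat\mu(\hat\imath)-3\gamma,\qquad\hat{\mathcal S}=\{j:\hat\mu(j)<v\},\qquad\hat\nu_{j,u}(i)=\max\{\hat\mu(i),v-u\,d(i,j)\}.$$
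2. *Exploration.* Let $\hat\eta\ge0$ minimize $\sum_{i\in\hat{\mathcal S}}(\hat\mu(\hat\imath)-\hat\mu(i))\eta(i)$ subject to
$$\sum_{i\in\hat{\mathcal S}}\eta(i)\,\mathrm{kl}(\hat\mu(i)\|\hat\nu_{j,u}(i))+\frac{G(u)}{\log T}\ge1+\sqrt\gamma\qquad\forall j\in\hat{\mathcal S},\ u\in\mathcal U.\tag{3}$$
Pull each $i\in\hat{\mathcal S}$ a further $n_i=\lceil\min\{\hat\eta(i),\log T\}\log T\rceil$ times, and pull $\hat\imath$ a further $\lceil\log^2T\rceil$ times.
3. *Test.* Use only the rewards of Step 2. Let $\Lambda_j(u)$ be the log-likelihood ratio of $\hat\mu$ to $\hat\nu_{j,u}$, over the arms on which these vectors differ. Discard $j\in\hat{\mathcal S}$ if the empirical mean of $\hat\imath$ is at least $v+\gamma$ and $\Lambda_j(u)+G(u)\ge\log T$ for all $u\in\mathcal U$.
4. *Exploitation.* Run UCB1 [19] afresh on the remaining arms.

The regret of $\pi^\star$ is governed by
$$C^\star(\mu,Q,\rho)=\min_{\eta\ge0}\Big\{\sum_{i\in\mathcal S}g(i)\eta(i):\ F_j(\eta,u)+\rho J(Q,u)\ge1\ \ \forall j\in\mathcal S,\ u\in\mathcal U\Big\},\tag{4}$$
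which never exceeds $C(\mu,\infty)$.

**Theorem 2 (Regret upper bound).** *For every $\tau\ge1$, algorithm $\pi^\star$ is uniformly good. Suppose Assumptions 1 and 2 hold, the pasts have profile $Q$, and $\liminf M/\log T\ge\rho$ for some $\rho\in(0,\infty)$. Then*
$$\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le C^\star(\mu,Q,\rho).$$

*Proof.* See Section III-D. ∎

To compare this with Theorem 1, define
$$N=\Big(\inf\{J(Q,u):\ J(Q,L)=0,\ u\in\mathcal U,\ u\ge L_\varepsilon\}\Big)^{-1}\in[0,\infty].$$
The laws with $J(Q,L)=0$ form the set $\alpha\mathcal W^\circ(L)+(1-\alpha)\mathcal W(L)$, so they are exactly the profiles of $L$-admissible pasts. For $Q$ ranging over this set,
$$\sup_QC^\star(\mu,Q,\rho)\ \begin{cases}\le C(\mu,L_\varepsilon)&\text{if }\rho\ge N,\\[2pt] \ge(1-\rho/N)\,C(\mu,L_\varepsilon)&\text{if }\rho<N.\end{cases}\tag{5}$$
Indeed, in the first case the constraints of (4) with $u\ge L_\varepsilon$ are vacuous, and the rest follow from $F_j(\eta,L_\varepsilon)\ge1$. In the second case, keep only the constraints for a pair $(Q,u)$ approaching the infimum. Thus $N$ is the number of episodes, per unit of $\log T$, that corresponds to accuracy $\varepsilon$.

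Let $H=K-1$ if $D=1$, and $H=\binom K2$ otherwise. In both cases $\operatorname{lip}(\theta)$ is a maximum over $H$ fixed pairs of arms.

**Theorem 3 (Sufficient sample sizes).** *Suppose Assumptions 1 and 2 hold and $\liminf M/\log T\ge\rho$ for some $\rho\in(0,\infty)$. If $\rho\ge N$, then $\pi^\star$ satisfies*
$$\limsup_{T\to\infty}R_T(\mu)/\log T\le C(\mu,L_\varepsilon).$$
*Moreover:*

*(a) Let $k$ be the least even integer with $k\ge\log(20H/\alpha)/\operatorname{arccosh}(1+\varepsilon/L)$. If $\tau\ge k$, then*
$$N\le\max\Big\{\Big(\frac{10H}\alpha\Big)^{10},\ \Big(1+4\Big(\frac{k}{\tau L^2\Delta^2}\Big)^{1/3}\Big)^{30k}\Big\}.$$

*(b) If $s\ge8\log(4K/\alpha)$, then $N\le12/(\alpha s)$.*

*(c) If $s\ge8\log(4K/\alpha)$, $\lambda>0$ and*
$$\alpha\Delta^2\tau\rho\ge\frac3\lambda\Big(\frac{C(\mu,\infty)}{L(1-\mu_*)}\Big)^2,$$
*then $\limsup R_T(\mu)/\log T\le(1+\lambda)C(\mu,L_\varepsilon)$, even if $\rho<N$.*

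*Proof.* See Appendix B. ∎

**Remark 1 (Comparison with Theorem 1).** The hypotheses of Theorem 1 imply $s\ge8\log(4K/\alpha)$ and $\liminf M/\log T\ge4/(\alpha\log2K)\ge12/(\alpha s)$. Part (b) therefore recovers its conclusion without the factor $1+\lambda$. Part (a) removes $\Delta$ from the condition on $\tau$, and replaces $\varepsilon^{-2}$ by $\varepsilon^{-1/2}$ and $1/\alpha$ by $\log(1/\alpha)$.

In part (c), the required value of $\tau M/\log T$ does not depend on $\varepsilon$. For small $\varepsilon$ it lies below the bound $\Omega(1/(\alpha\Delta^2\varepsilon^2))$ of [1, Thm. 5]. That bound applies to estimators of $L$, which $\pi^\star$ does not use.

**Remark 2 (Inputs).** The algorithm does not take $\varepsilon$ or $\lambda$ as input, so Theorem 3 holds for all their values at once. Unlike the algorithm of [1], it uses the horizon. If only conservative values $\beta\le\alpha$ and $\varepsilon_\beta\ge\varepsilon_\alpha$ are known, Assumption 1 holds for them too, and all statements apply with these values.

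### C. Lower bounds on regret and sample complexity

In this subsection the learner sees only the records. This is the situation when each past episode consists of exactly $\tau$ pulls of each arm, which Assumption 2 permits.

**Theorem 4 (Regret lower bound).** *Let $M/\log T\to\rho\in(0,\infty)$. Take any $L$-admissible pasts with profile $Q$, and present the episodes in uniformly random order. Then every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R_T(\mu)}{\log T}\ge C^\star(\mu,Q,\rho).$$

*Proof.* See Appendix C. ∎

The same bound therefore holds for the worst order. Since $\pi^\star$ ignores the order, it is optimal for every new task and every profile. In particular, the second line of (5) constrains all uniformly good algorithms.

It remains to bound $N$ from below. Let $\bar\Delta=\max_i\min_{j\ne i}d(i,j)$, which equals $\Delta$ on a regular grid. Put
$$\bar s=\tau\bar\Delta^2\varepsilon^2,\qquad\ell=\log\frac K\alpha,\qquad h=\sqrt{L/\varepsilon},\qquad\Psi(s)=\ell h\log\Big(1+\frac{(\ell/s)^{1/3}}h\Big).$$

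**Theorem 5 (Necessary sample sizes).** *Take any embedding, and suppose $\alpha\le1/64$, $\varepsilon\le L$ and $L_\varepsilon\bar\Delta\le1/4$. There is a universal constant $c>0$ such that the following hold.*

*(a) Suppose $\tau\le\ell h/7$, or $D=1$ and $\tau\le(\ell-\log32)/\operatorname{arccosh}(1+\varepsilon/L)$. Then $N=\infty$. If $M/\log T\to\rho\in(0,\infty]$, then for every $\mu$, every uniformly good algorithm has regret at least $(C(\mu,L_\varepsilon)-o(1))\log T$ on some $L$-admissible past.*

*(b) If $\bar s\le c\ell$, then $\log N\ge\Psi(\bar s)/160\ge\ell$.*

*(c) For every $\tau$, $N\ge3/(16\alpha s)$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Under the hypotheses of Theorem 5,*
$$\begin{array}{ll}N=\infty&\text{if }\tau\le\ell h/7,\\[2pt] N<\infty&\text{if }\tau\ge3\ell h,\\[2pt] \Psi(s)/160\le\log N\le540\,\Psi(s)&\text{if }\tau\ge3\ell h,\ s\le c\ell\text{ and }\bar\Delta=\Delta,\\[2pt] 3/(16\alpha s)\le N\le12/(\alpha s)&\text{if }s\ge8\log(4K/\alpha).\end{array}$$
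*For $D=1$, the least $\tau$ with $N<\infty$, denoted $\tau^\star$, satisfies*
$$\frac{\ell-\log32}{\operatorname{arccosh}(1+\varepsilon/L)}<\tau^\star\le\frac{\ell+\log20}{\operatorname{arccosh}(1+\varepsilon/L)}+2.$$

*Proof.* We have $\log(20H/\alpha)\le2\ell$ and $\operatorname{arccosh}(1+\varepsilon/L)\ge1/h$. Hence $k\le3\ell h$ in Theorem 3(a), and $k/(\tau L^2\Delta^2)\le3\ell/(sh^3)$. The bound $540\Psi$ follows from $1+4\cdot3^{1/3}y\le(1+y)^6$ and $\Psi\ge160\ell$. The remaining claims are immediate from Theorems 3 and 5. ∎

On the line, the threshold is thus determined with its leading constant as $K/\alpha\to\infty$. For $s\ge\ell/h^3$, the third line of the corollary reads $\log N\asymp\ell^{4/3}s^{-1/3}$.

### D. Proof of Theorem 2

We use the following facts, proved in Appendix A.

**Lemma 1.** *(i) The minimum in (2) is attained, and $J$ is jointly lower semicontinuous.*

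*(ii) If $a\in[\alpha,1]$, $P_1\in\mathcal W^\circ(u)$ and $P_0\in\mathcal W(u)$, then*
$$J(aQ_1+(1-a)Q_0,u)\le a\,\mathrm{KL}(Q_1\|P_1)+(1-a)\,\mathrm{KL}(Q_0\|P_0).$$

*(iii) For every $L$-admissible past, $\mathbb E[e^{G(L)}]\le2$.*

**An optimal arm survives.** Fix an optimal arm $j$. Condition on the past and on Step 1, and suppose $j\in\hat{\mathcal S}$. If $\mu_*<v$, then by Hoeffding's inequality the test on $\hat\imath$ passes with probability at most $e^{-2\gamma^2\log^2T}\le1/T$.

If $\mu_*\ge v$, then $\mu(i)\ge v-Ld(i,j)$ for all $i$. So every arm entering $\Lambda_j(L)$ has $\hat\mu(i)<\hat\nu_{j,L}(i)\le\mu(i)$. The expected likelihood ratio of one pull of such an arm is
$$\mu(i)\frac{\hat\mu(i)}{\hat\nu_{j,L}(i)}+(1-\mu(i))\frac{1-\hat\mu(i)}{1-\hat\nu_{j,L}(i)}\le1,$$
because the left side decreases in $\mu(i)$ and equals $1$ at $\mu(i)=\hat\nu_{j,L}(i)$. By Markov's inequality, $j$ is discarded with conditional probability at most $e^{G(L)}/T$.

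Since $G\ge0$, the latter bound covers both cases. By Lemma 1(iii), $j$ is discarded with probability at most $2/T$, which contributes at most $2$ to the regret.

**Cost of exploration.** Step 1 costs $o(\log T)$. The event $\mathcal G=\{\|\hat\mu-\mu\|_\infty\le\gamma\}$ fails with probability at most $2Ke^{-2(\log T)^{1/4}}$. Step 2 lasts $O(\log^2T)$ rounds, so its contribution outside $\mathcal G$ is $o(1)$.

For large $T$, on $\mathcal G$ we have $\hat{\mathcal S}=\mathcal S$, the arm $\hat\imath$ is optimal, and $2\eta^\infty$ satisfies (3). Hence $\hat\eta$ is bounded by a constant depending only on $\mu$. UCB1 has regret $O(\log T)$ on any set of arms that contains an optimal one. So $R_T(\mu)=O(\log T)$ uniformly over admissible pasts, and $\pi^\star$ is uniformly good.

Let $\eta^\star$ solve (4), fix $\zeta>0$, and put $\eta=\eta^\star+\zeta\mathbf 1$. We claim that $\eta$ satisfies (3) on $\mathcal G$ whenever $T$ is large and $\hat Q$ is close enough to $Q$. Otherwise (3) fails along a sequence with $T\to\infty$, $\hat\mu\to\mu$, $\hat Q\to Q$, $j$ fixed and $u_T\to u$. By Lemma 1(i), the lower limit of its left side along this sequence is at least
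$$F_j(\eta,u)+\rho J(Q,u)\ge1+\zeta\,\mathrm{kl}(\mu(j)\|\mu_*)>1,$$
a contradiction. Since $\hat Q\to Q$ in probability and $\hat\eta$ is bounded on $\mathcal G$, the expected cost of Step 2 is at most $(C^\star(\mu,Q,\rho)+K\zeta+o(1))\log T$.

**Cost of exploitation.** Let $X_i$ count the successes of arm $i$ in Step 2. On $\mathcal G$, for large $T$,
$$\Lambda_j(u)=\sum_{i\in\mathcal S}n_i\,\mathrm{kl}(\hat\mu(i)\|\hat\nu_{j,u}(i))+\sum_{i\in\mathcal S}(X_i-n_i\hat\mu(i))\log\frac{\hat\mu(i)(1-\hat\nu_{j,u}(i))}{\hat\nu_{j,u}(i)(1-\hat\mu(i))}.$$
The logarithms are bounded uniformly in $j$ and $u$, because $\mu\in(0,1)^K$. Also $n_i=O(\log T)$, so Chebyshev's inequality gives $|X_i-n_i\hat\mu(i)|=O(\gamma\log T)$ for all $i$ with probability $1-o(1)$. In that case (3) yields
$$\Lambda_j(u)+G(u)\ge(1+\sqrt\gamma-O(\gamma))\log T\ge\log T\qquad\forall j,u.$$
The test on $\hat\imath$ also passes with probability $1-o(1)$, since $\mu_*\ge v+2\gamma$. Thus all suboptimal arms are discarded with probability $1-o(1)$, and Step 4 costs at most $2+o(1)\cdot O(\log T)$. Letting $\zeta\to0$ completes the proof. ∎

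## IV. Numerical Example

We evaluate the bounds for $K=100$ equally spaced arms on a line, with $\Delta=0.01$, $L=5$, $\varepsilon_\alpha=0.5$, $\varepsilon=1$ and $\alpha=0.01$.

**Long episodes.** Theorem 1 requires $\tau\approx3.3\times10^7$ and $M\approx75\log T$. Theorem 3(b) requires $\tau\approx8.5\times10^5$ and $M\approx14\log T$, about 200 times fewer samples in total.

**Short episodes.** Theorems 3(a) and 5(a) give $10\le\tau^\star\le20$. Our bound on the number of episodes is astronomically large at such small $\tau$. Theorem 5(b) shows that rapid growth in this regime is unavoidable.

## V. Conclusion

We have determined the optimal regret for transferring a latent Lipschitz constant, together with the episode length at which transfer becomes possible. The gains over plug-in estimation come from pooling the episodes before drawing conclusions and from letting the new task complete the evidence.

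The results are asymptotic in $T$, and computing $G$ involves an alphabet of size $(\tau+1)^K$. An efficient optimal algorithm with good finite-time behavior remains open. So do the exact constant in the exponent of Corollary 1 and the behavior of $N$ in the constant-factor ranges of $\tau$ between its regimes.

## References

[1] H. Park, S. Shin, K.-S. Jun, and J. Ok, "Transfer learning in bandits with latent continuity," arXiv:2102.02472, 2021.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] S. Magureanu, R. Combes, and A. Proutiere, "Lipschitz bandits: Regret lower bounds and optimal algorithms," *COLT*, 2014.

[4] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[5] S. Bubeck, G. Stoltz, and J. Y. Yu, "Lipschitz bandits without the Lipschitz constant," *ALT*, 2011.

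[6] M. G. Azar, A. Lazaric, and E. Brunskill, "Sequential transfer in multi-armed bandit with finite set of models," *NeurIPS*, 2013.

[7] W. C. Cheung and L. Lyu, "Leveraging (biased) information: Multi-armed bandits with offline data," *ICML*, 2024.

[8] A. Prevost, T. Mathieu, and O.-A. Maillard, "Asymptotically optimal problem-dependent bandit policies for transfer learning," arXiv:2509.19098, 2025.

[9] A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard, "Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds," arXiv:2610.21582, 2026.

[10] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[11] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," *ICLR*, 2023.

[12] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

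[13] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Ann. Statist.*, 2021.

[14] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

[15] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[17] J. Brennan, R. K. Vinayak, and K. Jamieson, "Estimating the number and effect sizes of non-null hypotheses," *ICML*, 2020.

[18] V.-E. Brunel, J. M. Klusowski, and D. Yang, "Estimation of convex supports from noisy measurements," *Bernoulli*, 2021.

[19] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, 2002.

[20] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

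[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix A. Proof of Lemma 1

(i) By Carathéodory's theorem, $P_1$ and $P_0$ are mixtures of at most $|\mathcal Y|$ laws $W_\theta$. The conditions $\theta\in\Phi(u)$ and $\theta\in\Phi^\circ(u)$ are closed in $(\theta,u)$, and can be met for every $u\in\mathcal U$. So the feasible tuples $(Q,u,Q_1,Q_0,P_1,P_0)$ form a compact set. Both claims follow from the lower semicontinuity of $\mathrm{KL}$.

(ii) Replace $Q_0$ by $((a-\alpha)Q_1+(1-a)Q_0)/(1-\alpha)$, and replace $P_0$ likewise. The new $P_0$ lies in $\mathcal W(u)$, and joint convexity of $\mathrm{KL}$ gives the claim.

(iii) Consider $n$ independent records with average law $P$, and a type (empirical distribution) $q$ of positive probability. Put $f=q/P$ on the support of $q$, and $f=0$ elsewhere. By the AM–GM inequality,
$$\mathbb E\prod_m f(Y_m)\le\Big(\sum_yP(y)f(y)\Big)^n=1.$$
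When the type is $q$, the product equals $e^{n\mathrm{KL}(q\|P)}$. So this type has probability at most $e^{-n\mathrm{KL}(q\|P)}$.

Apply this separately to the $aM\ge\alpha M$ episodes in $\Phi^\circ(L)$ and to the others. By (ii), a pair of types $(q_1,q_0)$ has probability at most $\exp(-MJ(aq_1+(1-a)q_0,L))$. There are at most $(M+1)^{2|\mathcal Y|}$ pairs, so $\mathbb E\,e^{MJ(\hat Q,L)}\le(M+1)^{2|\mathcal Y|}$. Now use $e^{[x]_+}\le1+e^x$. ∎

## Appendix B. Proof of Theorem 3

Every sequence of horizons has a subsequence along which the pasts have a profile, and the proof of Theorem 2 applies along subsequences. So it suffices to bound $C^\star(\mu,Q,\rho)$ when $J(Q,L)=0$, and the first claim follows from (5). Below we fix such a $Q$, and note that $Q\in\mathcal W(L)$.

Let $\mathsf T_k$ denote the Chebyshev polynomial of degree $k$.

**Lemma 2.** *Fix arms $i\ne j$, a number $w>0$ and $1\le k\le\tau$. Let $m(\theta)=\mathsf T_k((\theta(i)-\theta(j))/w)$. There is a function $U$ of one record such that, for every $\theta\in[0,1]^K$,*
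$$\mathbb E_\theta U=m(\theta),\qquad\mathbb E_\theta U^2\le\Big(1+4\Big(\frac k{\tau w^2}\Big)^{1/3}\Big)^{3k}\max\{1,m(\theta)^2\}.$$

*Proof.* The record is a sufficient statistic, so by Rao–Blackwellization we may build $U$ from the individual rewards. Let $X_t$ be the difference between the $t$-th rewards of $i$ and $j$. The $X_t$ are i.i.d. with mean $\delta=\theta(i)-\theta(j)$ and variance $\sigma^2\le1/2$. Let $e_r(X)$ be the average of $\prod_{t\in A}X_t$ over the $r$-subsets $A$ of $[\tau]$.

Define $U$ as the image of $f(x)=\mathsf T_k(x/w)$ under the linear map $x^r\mapsto e_r(X)$. Expanding the products shows that this map sends $(x-\delta)^r$ to $e_r(X-\delta)$. Hence
$$U=\sum_{r=0}^k\frac{f^{(r)}(\delta)}{r!}\,e_r(X-\delta).$$
The variables $e_r(X-\delta)$ are orthogonal, with second moments $\sigma^{2r}/\binom\tau r$. In particular $\mathbb E_\theta U=f(\delta)$.

On $[-1,1]$ we have the classical bound [20]
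$$|\mathsf T_k^{(r)}(x)|\le\mathsf T_k^{(r)}(1)=\prod_{l=0}^{r-1}\frac{k^2-l^2}{2l+1}\le\frac{k^{2r}}{r!}.$$
For $x\ge1$, the ratio $\mathsf T_k^{(r)}(x)/\mathsf T_k(x)$ is $r!$ times the $r$-th elementary symmetric function of the numbers $1/(x-x_l)$, where $x_l\in(-1,1)$ are the zeros of $\mathsf T_k$. It is therefore nonincreasing. By parity,
$$|\mathsf T_k^{(r)}(x)|\le\frac{k^{2r}}{r!}\max\{1,|\mathsf T_k(x)|\}\qquad\text{for all real }x.$$

Put $z^3=ek^4/(2\tau w^2)$. Using $r!\binom nr\ge(n/e)^r$, first with $n=\tau$ and then with $n=k$, we get
$$\frac{\mathbb E_\theta U^2}{\max\{1,m(\theta)^2\}}\le\sum_{r=0}^k\Big(\frac{z^r}{r!}\Big)^3\le\Big(\sum_{r=0}^k\frac{z^r}{r!}\Big)^3\le\Big(1+\frac{ez}k\Big)^{3k}.$$
Finally, $e(e/2)^{1/3}<4$. ∎

**Proof of (a).** Let $u\ge L_\varepsilon$, take minimizers in (2), and put $P=\alpha P_1+(1-\alpha)P_0$. By convexity, $J(Q,u)\ge\mathrm{KL}(Q\|P)$. The mixture $P$ gives weight at least $\alpha$ to vectors with $\operatorname{lip}(\theta)\ge L+\varepsilon$. So for some pair $(i,j)$ it gives weight at least $\alpha/H$ to vectors with $|\theta(i)-\theta(j)|\ge(L+\varepsilon)d(i,j)$.

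Apply Lemma 2 to this pair with $w=Ld(i,j)$. On the vectors just described,
$$m(\theta)\ge\mathsf T_k(1+\varepsilon/L)\ge A:=10H/\alpha.$$
Also $|m|\le1$ on $\Phi(L)$, and $m\ge-1$ everywhere because $k$ is even. Set
$$V=\max\Big\{A,\Big(1+4\Big(\frac k{\tau L^2\Delta^2}\Big)^{1/3}\Big)^{3k}\Big\},\qquad\phi=\begin{cases}U&\text{if }|U|\le8V^2,\\64V^3&\text{otherwise.}\end{cases}$$
Let $p=\mathbb P_\theta(|U|>8V^2)$. By Cauchy–Schwarz, $|\mathbb E_\theta[U;|U|>8V^2]|\le\max\{1,m\}\sqrt{Vp}$. This gives three estimates.

- If $\theta\in\Phi(L)$, then $p\le1/(64V^3)$, so $\mathbb E_\theta\phi\le1+1/(8V)+1\le5/2$.
- If $p\le1/(4V)$, then $\mathbb E_\theta\phi\ge m-\frac12\max\{1,m\}$.
- If $p>1/(4V)$, then $\mathbb E_\theta\phi\ge-8V^2+16V^2\ge A/2$.

By the last two, $\mathbb E_\theta\phi\ge-3/2$ always, and $\mathbb E_\theta\phi\ge A/2$ when $m\ge A$. Hence $\mathbb E_P\phi\ge5-3/2$, whereas $\mathbb E_Q\phi\le5/2$.

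The range of $\phi$ has length at most $72V^3$, so $Q$ and $P$ are at total variation distance at least $1/(72V^3)$. Since $V\ge10$, Pinsker's inequality gives $J(Q,u)\ge1/(2592V^6)\ge V^{-10}$. ∎

**Proof of (b).** Write $u=L+\varepsilon_\alpha+t$ with $t\ge\varepsilon$. Put $s_t=\tau\Delta^2t^2$ and $E=\{y:\operatorname{lip}(y/\tau)\le L+t/2\}$.

For $\theta\in\Phi(L)$, a record outside $E$ has some empirical mean in error by more than $t\Delta/4$. By Hoeffding's inequality, $Q(E^c)\le2Ke^{-s_t/8}\le\alpha/2$. Since $\alpha Q_1\le Q$ in (2), we get $Q_1(E)\ge1/2$.

For $\theta\in\Phi^\circ(u)$, a record in $E$ underestimates the difference across the steepest pair by at least $t\Delta/2$. So $P_1(E)\le e^{-s_t/4}$. By (1) and $s_t\ge24\log2$,
$$J(Q,u)\ge\alpha(s_t/8-\log2)\ge\alpha\tau\Delta^2t^2/12.\tag{6}$$
As $t\ge\varepsilon$, this proves (b). ∎

**Proof of (c).** Let $\eta$ attain $C_1=C(\mu,L_\varepsilon)$. For $u\ge L$, the $i$-th divergence in $F_j(\eta,u)$ vanishes unless $d(i,j)\le g(i)/L$. On $[\mu(i),\mu_*]$, the derivative of the convex function $\mathrm{kl}(\mu(i)\|\cdot)$ is at most
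$$\frac{g(i)}{\mu_*(1-\mu_*)}\le\frac1{1-\mu_*}.$$
So $F_j(\eta,\cdot)$ is $\Gamma$-Lipschitz on $[L,\infty)$, with $\Gamma=C_1/(L(1-\mu_*))$.

Put $B=\alpha\Delta^2\tau\rho$. For $u=L_\varepsilon+t$ with $t\ge0$, (6) gives
$$F_j(\eta,u)+\rho J(Q,u)\ge1-\Gamma t+Bt^2/12\ge1-3\Gamma^2/B.$$
For $u\le L_\varepsilon$ we already have $F_j(\eta,u)\ge1$. Thus $\eta+(3\Gamma^2/B)\eta^\infty$ is feasible in (4). Its cost is $C_1+3\Gamma^2C(\mu,\infty)/B$, which is at most $(1+\lambda)C_1$ by the hypothesis on $B$ and $C_1\le C(\mu,\infty)$. ∎

## Appendix C. Proof of Theorem 4

**Reduction to one type.** Let $r_T(q;\nu)$ be the regret on $\nu$ when the sequence of records is uniform among the sequences of type $q$. For exchangeable records, the regret equals $\mathbb E\,r_T(\hat Q;\nu)$. Since $\hat Q\to Q$ in probability, there are types $q_T\to Q$ with $r_T(q_T;\mu)\le(1+o(1))R_T(\mu)$.

From now on, feed the algorithm uniform records of type $q_T$. We may assume that the lower limit in the theorem is finite. Pass to a subsequence that attains it and along which $\mathbb E_\mu[n_T(i)]/\log T\to\eta(i)$ for each $i\in\mathcal S$. It suffices to show that $\eta$ is feasible in (4).

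Since $J(Q,L)=0$, the constraints at $u=L$ imply those at $u<L$. So fix $j\in\mathcal S$ and $u\ge L$ with $J:=J(Q,u)<1/\rho$.

**A confusing past.** Take minimizers in (2). As $\varepsilon_\alpha>0$, there is some $\theta\in\Phi^\circ(u)\cap(0,1)^K$. Mixing $P_1$ and $P_0$ with a small amount of $W_\theta$ gives them full support and raises the objective by at most an arbitrary $\zeta>0$.

Split the counts $Mq_T$ into blocks of sizes $\lceil\alpha M\rceil$ and $M-\lceil\alpha M\rceil$ whose types tend to $Q_1$ and $Q_0$. To do so, give the first block $\min\{\lfloor\alpha MQ_1(y)\rfloor,Mq_T(y)\}$ copies of each $y$, and fill its remaining $o(M)$ places arbitrarily.

Draw the means in the two blocks independently from the mixing measures of $P_1$ and $P_0$, and shuffle the episodes. This past is always $u$-admissible, and its records are exchangeable. By [21, Thm. 11.1.4], $n$ independent draws from $P$ have a given type $q$ with probability at least $(n+1)^{-|\mathcal Y|}e^{-n\mathrm{KL}(q\|P)}$. So this past produces the type $q_T$ with probability at least $T^{-\rho(J+\zeta)-o(1)}$. As $\zeta$ is arbitrary, uniform goodness implies
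$$r_T(q_T;\nu)\le T^{\rho J+o(1)}\qquad\forall\nu\in\Phi(u)\cap(0,1)^K.\tag{7}$$

**A confusing task.** For $0<\xi<\min\{u\Delta,1-\mu_*\}$, let
$$\nu(i)=\max\{\mu(i),\mu_*+\xi-u\,d(i,j)\}.$$
Then $\nu\in\Phi(u)$, it agrees with $\mu$ outside $\mathcal S$, and arm $j$ is best under $\nu$ by a margin of at least $\xi$.

Let $E=\{n_T(j)\le T/2\}$. Markov's inequality gives $\mathbb P_\mu(E)\to1$, and (7) gives $\mathbb P_\nu(E)\le T^{\rho J-1+o(1)}$. The records have the same law under both measures. The chain rule and (1) therefore yield
$$\sum_{i\in\mathcal S}\eta(i)\,\mathrm{kl}(\mu(i)\|\nu(i))\ge1-\rho J.$$
Letting $\xi\to0$ gives $F_j(\eta,u)+\rho J\ge1$. ∎

## Appendix D. Proof of Theorem 5

**Independent slopes.** Let $d_i=\min_{j\ne i}d(i,j)$. In a minimum spanning tree of the arms, each arm is adjacent to one of its nearest neighbors. Two-color the tree and let $\mathcal I$ be the larger class. Then $|\mathcal I|\ge K/2$, and each $i\in\mathcal I$ has a nearest neighbor outside $\mathcal I$.

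For $z\in[0,L+\varepsilon]^{\mathcal I}$, put $\theta(i)=\frac12+d_iz_i$ on $\mathcal I$ and $\theta(i)=\frac12$ elsewhere. For distinct $i,j\in\mathcal I$ we have $|d_iz_i-d_jz_j|\le d(i,j)\max\{z_i,z_j\}$. It follows that
$$\operatorname{lip}(\theta)=\max_i|z_i|.$$
If $D=1$, this identity holds on $[-L,L+\varepsilon]^{\mathcal I}$, because each pair of consecutive arms contains exactly one arm of $\mathcal I$. In both cases all means lie in $[1/4,3/4]$.

**Matching moments.** Let $0<b\le L$, or $0<b\le2L$ if $D=1$. Let $k\ge0$ be an integer with
$$k\operatorname{arccosh}(1+2\varepsilon/b)\le\ell-\log32.\tag{8}$$
Since $\ell\ge\log128$ and $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, condition (8) holds whenever $k\le k_b:=\frac\ell7\sqrt{b/\varepsilon}$.

Put $f(y)=\mathsf T_k(1+2(y-L)/b)$ and $t=f(L+\varepsilon)$. By (8), $1\le t\le K/(32\alpha)$. Choose nodes $L=y_0>\dots>y_k\ge L-b$ with $f(y_l)=(-1)^l$. Lagrange interpolation gives weights $c_l$ of sign $(-1)^l$ such that $p(L+\varepsilon)=\sum_lc_lp(y_l)$ for every polynomial $p$ of degree at most $k$. Taking $p=1$ and $p=f$ shows that $\sum c_l=1$ and $\sum|c_l|=t$. Hence
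$$\omega_0=\frac2{t+1}\sum_{l\text{ even}}c_l\delta_{y_l},\qquad\omega_1=\frac2{t+1}\Big(\delta_{L+\varepsilon}+\sum_{l\text{ odd}}|c_l|\delta_{y_l}\Big)$$
are probability measures with the same first $k$ moments, and $\omega_1(\{L+\varepsilon\})\ge32\alpha/K$.

Define two priors on $z$:
$$\Pi_0=\tfrac12\delta_{L\mathbf 1}+\tfrac12\omega_0^{\otimes\mathcal I},\qquad\Pi_1=\tfrac12\delta_{L\mathbf 1}+\tfrac14\omega_0^{\otimes\mathcal I}+\tfrac14\omega_1^{\otimes\mathcal I}.$$
Under $\Pi_0$, $\operatorname{lip}(\theta)\le L$, with equality with probability at least $1/2$. Under $\Pi_1$, $\operatorname{lip}(\theta)\le L+\varepsilon$, with equality with probability at least $\frac14(1-e^{-16\alpha})\ge2\alpha$.

Let $Q$ and $P$ be the laws of a record under $\Pi_0$ and $\Pi_1$, and put $\kappa=\|Q-P\|_1$. Then $J(Q,L)=0$. We claim that
$$\kappa\le\alpha\quad\Longrightarrow\quad J(Q,L_\varepsilon)\le\kappa.\tag{9}$$
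Since $|Q-P|\le P$ pointwise, $\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)\le\kappa$. Let $I$ be the indicator of $\operatorname{lip}(\theta)=L+\varepsilon$. Extend both $P$ and $Q$ to laws of $(Y,I)$, using the conditional law of $I$ given $Y$ under $\Pi_1$. This leaves their divergence unchanged, and $a:=Q(I=1)\ge2\alpha-\kappa\ge\alpha$. By the chain rule,
$$a\,\mathrm{KL}(Q_{Y|I=1}\|P_{Y|I=1})+(1-a)\,\mathrm{KL}(Q_{Y|I=0}\|P_{Y|I=0})\le\kappa.$$
As $P_{Y|I=1}\in\mathcal W^\circ(L_\varepsilon)$ and $P_{Y|I=0}\in\mathcal W(L_\varepsilon)$, Lemma 1(ii) gives (9).

**Proof of (a).** Take $k=\tau$, with $b=L$ under the first hypothesis and $b=2L$ under the second. Then (8) holds. Binomial probabilities are polynomials of degree $\tau$ in the mean, so $Q=P$. By (9), $J(Q,L_\varepsilon)=0$ and $N=\infty$. For finite $\rho$, the regret claim follows from Theorem 4.

Now let $M/\log T\to\infty$. Pasts drawn i.i.d. from $\Pi_0$ and $\Pi_1$ are respectively $L$-admissible and $L_\varepsilon$-admissible, except with probability at most $e^{-2\alpha^2M}=o(1/T)$. Both produce i.i.d. records with law $Q$. Fed such records, a uniformly good algorithm thus has regret at most $T^{o(1)}$ on every $\nu\in\Phi(L_\varepsilon)\cap(0,1)^K$.

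The last step of Appendix C, with $u=L_\varepsilon$ and $\rho J$ replaced by $0$, shows that its regret on $\mu$ is at least $(C(\mu,L_\varepsilon)-o(1))\log T$. This regret exceeds the worst case over $L$-admissible pasts by at most $o(1)$. ∎

**Proof of (b).** Put $x=\ell/(\bar sh^3)$, so that $\Psi:=\Psi(\bar s)=\ell h\log(1+x^{1/3})$. Choose
$$b=L\min\{1,(x/420)^{2/3}\},\qquad k=\lfloor k_b\rfloor.$$
If $c\le1/420$, then $b\ge\varepsilon$. Substituting gives
$$\varrho:=15\tau\bar\Delta^2b^2/k_b=\min\{105/x,\,1/4\}.$$

Fix $i\in\mathcal I$ and let $p_0=\frac12+d_iL$, so that $p_0(1-p_0)\ge3/16$. The density of $\tau$ rewards with mean $p$, relative to mean $p_0$, is
$$\prod_{n=1}^\tau\Big(1+\frac{(p-p_0)(X_n-p_0)}{p_0(1-p_0)}\Big).$$
Under $\omega_0$ and $\omega_1$ we have $|p-p_0|\le\bar\Delta b$, and the first $k$ moments of $p-p_0$ agree. Expand the product into orthogonal terms and apply Cauchy–Schwarz. The squared $L^1$ distance between the two mixtures is then at most
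$$\sum_{r>k}\binom\tau r\,4(\bar\Delta b)^{2r}\Big(\frac{16}3\Big)^r\le4\sum_{r>k}\varrho^{\,r}\le16\varrho^{\,k_b},$$
where we used $\binom\tau r\le(e\tau/r)^r$ and $r>k_b$. Summing the distances over $\mathcal I$ and including the weight $1/4$ gives $\kappa\le K\varrho^{\,k_b/2}$.

If $x\le420$, then
$$\frac{k_b}2\log\frac1\varrho=\frac{\ell h}{14}\Big(\frac x{420}\Big)^{1/3}\log4\ge\frac\Psi{80}.$$
If $x\ge420$, the same quantity equals $\frac{\ell h}{14}\log\frac x{105}\ge\Psi/28$, because $(x/105)^2\ge1+x^{1/3}$. In both cases $\kappa\le Ke^{-\Psi/80}$.

Since $h\ge1$, we have $\Psi\ge\ell\log(1+(\ell/\bar s)^{1/3})$, which is at least $160\ell$ if $c$ is small enough. Thus $\kappa\le\alpha e^{-\Psi/160}$, and (9) gives $N\ge e^{\Psi/160}$. ∎

**Proof of (c).** We use the two-point construction of [1]. Pick $i$ with $d_i=\Delta$. Let $\theta$ and $\theta'$ equal $1/2$ on all other arms, with $\theta(i)=\frac12+L\Delta$ and $\theta'(i)=\frac12+(L+\varepsilon)\Delta$. In (2), take $Q=Q_1=Q_0=P_0=W_\theta$ and $P_1=W_{\theta'}$. Then $J(Q,L)=0$, and bounding $\mathrm{kl}$ by $\chi^2$ gives
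$$J(Q,L_\varepsilon)\le\alpha\tau\,\mathrm{kl}(\theta(i)\|\theta'(i))\le\tfrac{16}3\alpha s.\qquad∎$$
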